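\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={32pc, 53pc}]{geometry}
\usepackage{hyperref}

\newcommand{\argdot}{\,\cdot\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Cpol}{\mathcal{C}^{1,2}_{\mathrm{pol}}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rD}{\mathrm{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
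\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the viscosity characterization in adaptive control
with separable drift uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the finite horizon adaptive control problem of Cohen, Knochenhauer,
and Merkel, in which the drift depends linearly on a hidden parameter. As in
their work, the parameter is bounded, the coefficients are bounded, continuous,
and Lipschitz in the state, the volatility is bounded away from zero, the
control set is compact, and the costs are continuous, nonnegative, and of
polynomial growth. We give a short proof of their main theorem on the full
information problem driven by the innovations process: the strong and weak
values coincide, they are the unique viscosity solution of polynomial growth of
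the HJB equation, and piecewise constant feedback yields $\varepsilon$-optimal
controls. One smoothing lemma, proved with It\^o's formula, replaces the
Crandall--Ishii lemma, the stochastic Perron method, and the Barles--Souganidis
theorem.
\end{abstract}

\section{Introduction}

A controller who does not know a parameter of the dynamics has to learn it from
the very process being steered. The available information then depends on the
control, and two admissible controls can in general not be pasted together.
This obstructs the usual route to the Hamilton--Jacobi--Bellman (HJB) equation
through the dynamic programming principle (DPP). Cohen, Knochenhauer, and
Merkel \cite{CKM} showed that the value function can nevertheless be
characterized by this equation when the parameter enters the drift linearly.

The purpose of this paper is to prove their theorem with elementary stochastic
calculus. From the theory of viscosity solutions we use only the definition.

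\subsection{Problem description}

The controller observes the solution of
\[
  \rd Y^u_s=\lambda^\intercal b(s,Y^u_s,u_s)\rd s+\sigma(s,Y^u_s,u_s)\rd W_s,
\]
but neither the random vector $\lambda$ nor the Brownian motion $W$. Adding two
statistics for $\lambda$ to the state leads to a degenerate Markovian problem
whose noise, the innovations process, depends on the control. Its value
functions in the strong and weak formulation are denoted by $V$ and $V^{weak}$.
They satisfy
\[
  V^-\leq V^{weak}\leq V\leq V^+,
\]
where $V^-$ is the supremum of the stochastic subsolutions and $V^+$ is the
limit of the values $\hat V^n$ over piecewise constant controls. The main
theorem of \cite{CKM}, which is Theorem~\ref{th:main} below, says that all four
functions equal the unique viscosity solution of the HJB equation, so that the
optimizers for $\hat V^n$ provide $\varepsilon$-optimal controls.

The proof in \cite{CKM} has three main parts. The theorem of Barles and
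Souganidis \cite{BS91} shows that $V^+$ is a subsolution, the stochastic Perron
method \cite{BS13} shows that $V^-$ is a supersolution, and a comparison
principle based on the Crandall--Ishii lemma \cite{CIL} closes the chain.

We show instead that $V^+$ can be approximated from below by \emph{smooth}
strict subsolutions. Such functions lie below $V^-$ by It\^o's formula, which
closes the chain. They also lie below every viscosity supersolution, because
they can serve as test functions. For the other half of uniqueness, we fix one
control value. The equation then becomes linear, so a change of sign exchanges
sub- and supersolutions, and the same approximation shows that every viscosity
subsolution lies below $\hat V^n$.

One point in the formulation needs care. In \cite{CKM}, the innovations process
is formed with the conditional mean of $\lambda$, which is identified with an
explicit Bayes formula. If $\sigma$ depends on the control, this identification
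can fail for some admissible controls. We work with the conditional mean.
Remark~\ref{rem:bayes} explains the issue and shows that the theorem also holds
if those controls are excluded.

\subsection{Related literature}

The method of \cite{CKM} has been carried over to a measure-valued problem by
Cox, K\"allblad, and Wang \cite{CKW}. For fully observed problems, S\^irbu
\cite{Sirbu} obtains nearly optimal Markov strategies on a time grid from a
variant of Perron's method. Both works rely on a comparison principle. The
backward induction over piecewise constant controls that we use is classical,
see Nisio \cite{Nisio} and Krylov \cite{Kry80}. The idea of running the
resulting feedback with the innovations process is taken from \cite{CKM}.

The closest antecedent of our smoothing lemma is Krylov's method of shaking the
coefficients \cite{Kry99,Kry00}; see also \cite{BJ,JPR}. There, smooth
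approximate subsolutions are obtained by mollifying the value function of an
enlarged control problem, with the aim of proving convergence rates for
Lipschitz or H\"older data. Fleming and Vermes \cite{FV} represent value
functions as suprema of smooth subsolutions by convex duality. The strategy of
proving uniqueness by comparing each viscosity solution with the value function
goes back to Lions \cite{Lions}.

In place of an enlarged control problem we use a sup-convolution, a standard
device in viscosity theory \cite{JLS} which \'Swi\k{e}ch \cite{Swiech} combined
with mollification to prove optimality principles. We estimate it by driving
two processes with the same Brownian motion. The role of such couplings in
comparison proofs is known, see \cite{DFKN}, and \cite{ZTZ} avoids the
Crandall--Ishii lemma for a different notion of solution on a space of
processes. We claim none of these tools as new. Our contribution is the direct
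proof of Lemma~\ref{lem:smooth} and the observation that two applications of it
suffice for both the equality of the values and uniqueness.

Sections~\ref{sec:problem} to~\ref{sec:weak} recall the control problem, its
full information version, and the weak formulation. Section~\ref{sec:main}
contains the proof of the main theorem. Appendix~\ref{sec:appendix} supplies
routine facts about stochastic differential equations (SDEs) and the Bayes
formula.

\subsection*{Notation}

The horizon $T>0$ is fixed. We write $\rD$ and $\rD^2$ for the spatial gradient
and Hessian. Growth conditions refer to the space variable and are uniform in
all other variables. The class $\Cpol$ consists of the $\mathcal{C}^{1,2}$
functions $\varphi$ such that $\varphi$, $\partial_t\varphi$, $\rD\varphi$, and
$\rD^2\varphi$ have polynomial growth. A symmetric matrix is identified with
the vector of its entries on and below the diagonal. The constant $C$ may
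change from line to line.

\section{The control problem}\label{sec:problem}

Let $(\Omega,\mathfrak F,\P)$ be a complete probability space carrying a scalar
Brownian motion $W$ and an independent random vector $\lambda\in\R^m$ with law
$\mu$. The augmented filtrations generated by $W$ and by $(\lambda,W)$ are
$\cF^W$ and $\cF^{\lambda,W}$. The control set $\cU$ is a compact metric space.
The following assumptions are in force throughout.

\begin{assumption}\label{as:prior}
The support of $\mu$ is bounded.
\end{assumption}

\begin{assumption}\label{as:coeff}
The coefficients $b:[0,T]\times\R\times\cU\to\R^m$ and
$\sigma:[0,T]\times\R\times\cU\to(0,\infty)$ are continuous, and Lipschitz in
the second variable uniformly in the others. Moreover, $b$, $\sigma$, and
$1/\sigma$ are bounded.
\end{assumption}

\begin{assumption}\label{as:cost}
The costs $k:[0,T]\times\R\times\cU\times\R^m\to[0,\infty)$ and
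$g:\R\times\R^m\to[0,\infty)$ are continuous, and
$k(t,y,u,\ell)+g(y,\ell)\leq C(1+|y|^p)$ for some $C,p>0$.
\end{assumption}

These are the assumptions of \cite{CKM} without the uniform continuity
conditions on the costs, which we do not need. For every $\cU$-valued
$\cF^{\lambda,W}$-progressive process $u$, the SDE
\[
  \rd Y^u_s=\lambda^\intercal b(s,Y^u_s,u_s)\rd s+\sigma(s,Y^u_s,u_s)\rd W_s,
  \qquad Y^u_0=0,
\]
has a pathwise unique solution. Its completed natural filtration is denoted by
$\cY^u$. We abbreviate $b_s:=b(s,Y^u_s,u_s)$ and
$\sigma_s:=\sigma(s,Y^u_s,u_s)$.

\begin{definition}
The set $\cA$ of admissible controls consists of the $\cU$-valued
$\cF^{\lambda,W}$-progressive processes $u$ which are also $\cY^u$-progressive.
The cost of $u\in\cA$ is
$\cJ(u):=\E[\int_0^Tk(s,Y^u_s,u_s,\lambda)\rd s+g(Y^u_T,\lambda)]$.
\end{definition}

\section{Transformation to a full information problem}\label{sec:full}

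Let $d:=1+m+m(m+1)/2$ and $\S:=[0,T]\times\R^d$. We write points of $\R^d$ as
$x=(a,\upsilon,\gamma)$ with $a\in\R$, $\upsilon\in\R^m$, and $\gamma$ a
symmetric $m\times m$ matrix. Let $\pi_{\upsilon,\gamma}$ be the probability
measure proportional to
$\exp(\ell^\intercal\upsilon-\frac12\ell^\intercal\gamma\ell)\mu(\rd\ell)$ and
let $G=G(\upsilon,\gamma)$ be its mean. With $b$ and $\sigma$ evaluated at
$(t,a,u)$, set
\begin{align*}
  f(t,x,u)&:=\Bigl(G^\intercal b,\ \frac{b}{\sigma^2}G^\intercal b,\
    \frac{bb^\intercal}{\sigma^2}\Bigr),
  &\Sigma(t,x,u)&:=\Bigl(\sigma,\ \frac b\sigma,\ 0\Bigr),\\
  \tilde k(t,x,u)&:=\int k(t,a,u,\ell)\,\pi_{\upsilon,\gamma}(\rd\ell),
  &\tilde g(x)&:=\int g(a,\ell)\,\pi_{\upsilon,\gamma}(\rd\ell),
\end{align*}
where $f$ and $\Sigma$ are regarded as column vectors in $\R^d$. For $u\in\cA$,
let $m^u$ be a progressive version of $m^u_s=\E[\lambda|\cY^u_s]$. The
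\emph{innovations process} is
\[
  I^u_s:=\int_0^s\frac1{\sigma_r}\bigl(\rd Y^u_r-(m^u_r)^\intercal b_r\rd r\bigr).
\]

\begin{lemma}\label{lem:data}
The pair $(f,\Sigma)$ is bounded, continuous, and Lipschitz in $x$ with a
constant $L$ independent of $(t,u)$. The functions $\tilde k,\tilde g$ are
continuous, nonnegative, and of polynomial growth. For $u\in\cA$, the process
$I^u$ is a $\cY^u$-Brownian motion.
\end{lemma}

\begin{proof}
Each partial derivative of a component of $G$ is the covariance under
$\pi_{\upsilon,\gamma}$ of two fixed polynomials in $\ell$. By
Assumption~\ref{as:prior}, $G$ is therefore bounded and Lipschitz, and the
first claim follows from Assumption~\ref{as:coeff}. The second follows from
Assumption~\ref{as:cost} and dominated convergence. Finally,
\[
  Y^u_s-\int_0^s(m^u_r)^\intercal b_r\rd r
  =\int_0^s\sigma_r\rd W_r+\int_0^s(\lambda-m^u_r)^\intercal b_r\rd r
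\]
is $\cY^u$-adapted. It is a $\cY^u$-martingale because
$\cY^u\subset\cF^{\lambda,W}$ and
$\E[(\lambda-m^u_r)^\intercal b_r|\cY^u_r]=0$. Its quadratic variation is
$\int_0^s\sigma_r^2\rd r$, so L\'evy's characterization applies to $I^u$.
\end{proof}

Given a Brownian motion $B$ and a $\cU$-valued progressive process $u$ on some
filtered space, the \emph{extended state equation}
\begin{equation}\label{eq:state}
  \rd X_s=f(s,X_s,u_s)\rd s+\Sigma(s,X_s,u_s)\rd B_s,\qquad X_t=x,
\end{equation}
thus has a unique solution on $[t,T]$. The associated cost is
\begin{equation}\label{eq:cost}
  \E\Bigl[\int_t^T\tilde k(s,X_s,u_s)\rd s+\tilde g(X_T)\Bigr].
\end{equation}
For $u\in\cA$ and $B=I^u$, we denote the solution by $X^{u;t,x}$ and the cost
by $\cJ(u;t,x)$. The value function in the strong formulation is
\[
  V(t,x):=\inf_{u\in\cA}\cJ(u;t,x).
\]
To state the HJB equation, let
\[
  \cL^u\varphi:=f(\argdot,u)^\intercal\rD\varphi
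    +\tfrac12\Sigma(\argdot,u)^\intercal\rD^2\varphi\,\Sigma(\argdot,u),
  \qquad
  \cH^u\varphi:=\partial_t\varphi+\cL^u\varphi+\tilde k(\argdot,u),
\]
and $\cH\varphi:=\min_{u\in\cU}\cH^u\varphi$. The equation is
\begin{equation}\label{eq:HJB}\tag{HJB}
  \cH v=0\qquad\text{on }[0,T)\times\R^d.
\end{equation}
An upper semicontinuous $v:\S\to\R$ is a \emph{viscosity subsolution} if
$\cH\varphi(t,x)\geq0$ whenever $t<T$, $\varphi$ is $\mathcal C^{1,2}$ near
$(t,x)$, and $v-\varphi$ has a local maximum relative to $\S$ at $(t,x)$. A
lower semicontinuous $v$ is a \emph{viscosity supersolution} if
$\cH\varphi(t,x)\leq0$ at all such local minima. A \emph{viscosity solution} is
both, and in particular continuous.

\begin{remark}\label{rem:bayes}
Let $\Upsilon^u_s:=\int_0^sb_r\sigma_r^{-2}\rd Y^u_r$ and
$\Gamma^u_s:=\int_0^sb_rb_r^\intercal\sigma_r^{-2}\rd r$. The link to
Section~\ref{sec:problem} is the Bayes formula
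\begin{equation}\label{eq:bayes}
  \P(\lambda\in\argdot|\cY^u_s)=\pi_{\Upsilon^u_s,\Gamma^u_s},\qquad s\in[0,T].
\end{equation}
When it holds, we have $m^u=G(\Upsilon^u,\Gamma^u)$, hence
$X^{u;0,0}=(Y^u,\Upsilon^u,\Gamma^u)$ and $\cJ(u;0,0)=\cJ(u)$. We verify
\eqref{eq:bayes} in Appendix~\ref{app:bayes} for all $u\in\cA$ if $\sigma$ does
not depend on the control, and for our $\varepsilon$-optimal controls in
general.

In \cite{CKM}, the formula is stated for all $u\in\cA$, but a controlled
volatility can reveal the parameter. Take $\lambda$ uniform on $\{1,2\}$,
$\cU=[1,2]$, $b=1$, and $\sigma(t,y,u)=u$. Let $u_0=1$ and $u_s=\lambda$ for
$s>0$. Then $\langle Y^u\rangle_s=\lambda^2s$, so $u\in\cA$ and
$m^u_s=\lambda$ for $s>0$, whereas $G$ takes values in $(1,2)$. With
$G(\Upsilon^u,\Gamma^u)$ in place of $m^u$, the process $I^u$ would not be a
$\cY^u$-Brownian motion, as \cite{CKM} requires. This is why we define $I^u$
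through the conditional mean.

Our proof never uses \eqref{eq:bayes}. Since the $\varepsilon$-optimal controls
satisfy it, $V$ does not change if $\cA$ is restricted to the controls for
which \eqref{eq:bayes} holds. Theorem~\ref{th:main} therefore covers that class
as well, and $V(0,0)$ is the infimum of $\cJ(u)$ over it.
\end{remark}

\section{Weak formulation}\label{sec:weak}

In the weak formulation, the controller also chooses the probability space.

\begin{definition}
A weak control at $(t,x)\in\S$ consists of a probability space with a
filtration $(\cF_s)_{s\in[t,T]}$ satisfying the usual conditions, a scalar
$\cF$-Brownian motion $B$, a $\cU$-valued progressive process $u$, and the
solution $X$ of \eqref{eq:state}. The infimum of \eqref{eq:cost} over all weak
controls at $(t,x)$ is $V^{weak}(t,x)$.
\end{definition}

\begin{definition}
A stochastic subsolution is a lower semicontinuous function
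$v:\S\to[0,\infty)$ of polynomial growth such that $v(T,\argdot)\leq\tilde g$
and
\begin{equation}\label{eq:stochsub}
  v(\tau,X_\tau)\leq\E\Bigl[\int_\tau^\rho\tilde k(r,X_r,u_r)\rd r
    +v(\rho,X_\rho)\Big|\cF_\tau\Bigr]
\end{equation}
for all weak controls at any $(t,x)$ and all stopping times
$t\leq\tau\leq\rho\leq T$. The pointwise supremum of these functions is $V^-$.
\end{definition}

By Lemma~\ref{lem:data}, each $u\in\cA$ gives a weak control with
$\cF_s=\cY^u_{s+}$ and $B=I^u-I^u_t$. Together with \eqref{eq:stochsub} for
$\tau=t$ and $\rho=T$, this shows that
\begin{equation}\label{eq:easy}
  V^-\leq V^{weak}\leq V.
\end{equation}

\section{Viscosity characterization and
\texorpdfstring{$\varepsilon$}{epsilon}-optimal controls}\label{sec:main}

After recording some standard estimates, we
\begin{itemize}
\item solve the problems with piecewise constant controls and check that their
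limit $V^+$ dominates $V$ and solves \eqref{eq:HJB};
\item approximate $V^+$ from below by smooth subsolutions;
\item deduce that $V^+\leq V^-$ and that there is no other solution.
\end{itemize}

\subsection{Preliminary estimates}

Growth at infinity is handled by the weight
\[
  \psi(t,x):=e^{\Lambda(T-t)}(1+|x|^2)^q.
\]
In each argument, we take $q\in\N$ so large that the finitely many given
functions of polynomial growth are $o(\psi)$ as $|x|\to\infty$. As $f$ and
$\Sigma$ are bounded, we can then choose $\Lambda$ such that
\begin{equation}\label{eq:psi}
  \Lambda\geq2L^2+2\qquad\text{and}\qquad
  \partial_t\psi+\cL^u\psi\leq-\psi\quad\text{for all }u\in\cU.
\end{equation}
If $h=o(\psi)$ is continuous on $\S\times\cU$ and $\eta>0$, there is $N>0$ such
that, for all $t,x,y,u$,
\begin{equation}\label{eq:modulus}
  |h(t,x,u)-h(t,y,u)|\leq\eta\psi(t,x)+\eta\psi(t,y)+N|x-y|^2.
\end{equation}
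Indeed, $|h|\leq C+\eta\psi/2$, so the first two terms suffice when $|x|+|y|$
is large. On the remaining compact set, the left-hand side is bounded, and it
is at most $\eta$ when $|x-y|$ is small.

For $B=W$ and an $\cF^W$-progressive control $u$, we write $\hat X^{u;t,x}$ for
the solution of \eqref{eq:state} and $\hat\cJ(u;t,x)$ for the cost
\eqref{eq:cost}. For a constant $u\in\cU$, times $t\leq s$, and a continuous
$h:\R^d\to\R$ of polynomial growth, let
\[
  Q^u_{t,s}h(x):=\E\Bigl[\int_t^s\tilde k(r,\hat X^{u;t,x}_r,u)\rd r
    +h(\hat X^{u;t,x}_s)\Bigr].
\]
The next lemma collects the usual moment, continuity, and Markov properties of
SDEs with Lipschitz coefficients. It is proved in Appendix~\ref{app:sde}.

\begin{lemma}\label{lem:sde}
\begin{itemize}
\item[1)] For each $j\geq2$, all weak controls at $(t,x)$ satisfy
$\E\sup_{t\leq r\leq s}|X_r-x|^j\leq C_j(s-t)^{j/2}$ with a common constant
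$C_j$.
\item[2)] The functions $\hat\cJ(u;\argdot)$ are locally equicontinuous on $\S$
and obey a common polynomial bound. Moreover, $Q^u_{t,s}h(x)$ is continuous in
$(t,s,x,u)$ and of polynomial growth.
\item[3)] If a weak control equals an $\cF_r$-measurable random variable $\xi$
on $(r,s]$, then
\[
  \E\Bigl[\int_r^s\tilde k(r',X_{r'},\xi)\rd r'+h(X_s)\Big|\cF_r\Bigr]
  =Q^\xi_{r,s}h(X_r).
\]
\end{itemize}
\end{lemma}

By part 1) and It\^o's formula, for every $\varphi\in\Cpol$, every weak
control, and all stopping times $\tau\leq\rho$,
\begin{equation}\label{eq:dynkin}
  \E\Bigl[\int_\tau^\rho\tilde k(r,X_r,u_r)\rd r+\varphi(\rho,X_\rho)
    \Big|\cF_\tau\Bigr]
  =\varphi(\tau,X_\tau)+\E\Bigl[\int_\tau^\rho\cH^{u_r}\varphi(r,X_r)\rd r
    \Big|\cF_\tau\Bigr].
\end{equation}

\subsection{Piecewise constant controls}

Let $\T^n:=\{jT2^{-n}:j=0,\dots,2^n\}$. For $t<T$, let $t^+$ be the first point
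of $\T^n$ strictly after $t$. The set $\cA^n$ consists of the
$\cF^W$-progressive controls which are constant on $(t,t^+]$ for every
$t\in\T^n\setminus\{T\}$. As in \cite{CKM}, we define
\[
  \hat V^n(t,x):=\inf_{u\in\cA^n}\hat\cJ(u;t,x),\qquad
  V^+(t,x):=\limsup_{\substack{n\to\infty,\ s\in\T^n\\(s,y)\to(t,x)}}
    \hat V^n(s,y).
\]

\begin{proposition}\label{prop:grid}
For each $n$, we have $\hat V^n(T,\argdot)=\tilde g$ and
\begin{equation}\label{eq:recursion}
  \hat V^n(t,\argdot)=\min_{u\in\cU}Q^u_{t,t^+}\hat V^n(t^+,\argdot),
  \qquad t<T,
\end{equation}
and the minimum is attained by a Borel map $U^*_n(t,\argdot):\R^d\to\cU$. For
$t\leq s$ with $s\in\T^n$,
\begin{equation}\label{eq:dpp}
  \hat V^n(t,x)=\min_{u\in\cA^n}\E\Bigl[\int_t^s
    \tilde k(r,\hat X^{u;t,x}_r,u_r)\rd r+\hat V^n(s,\hat X^{u;t,x}_s)\Bigr].
\end{equation}
Finally, let $t_0:=t<T$ and $t_{i+1}:=t_i^+$ until $T$ is reached. The feedback
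rule
\begin{equation}\label{eq:feedback}
  u_r=U^*_n(t_i,X_{t_i}),\qquad r\in(t_i,t_{i+1}],
\end{equation}
with $X=\hat X^{u;t,x}$ defines an optimal control in $\cA^n$. With
$X=X^{u;t,x}$, it defines a control $u^*\in\cA$ such that
$\cJ(u^*;t,x)=\hat V^n(t,x)$. In particular, $V\leq\hat V^n$.
\end{proposition}

\begin{proof}
\emph{Step 1: Backward induction.} Define $w_n$ by the recursion
\eqref{eq:recursion}, starting from $\tilde g$. By Lemma~\ref{lem:sde}, each
$w_n(t,\argdot)$ is continuous and of polynomial growth, and the expression
being minimized is continuous in $(x,u)$. To select a minimizer, write the
compact metric space $\cU$ as a continuous image of the Cantor set and take the
least point of that set whose image is a minimizer. This point is a lower
semicontinuous, hence Borel, function of $x$.

Consider a weak control at $(t,x)$ which equals an $\cF_{t_i}$-measurable
random variable on each $(t_i,t_{i+1}]$. By part 3) of Lemma~\ref{lem:sde},
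\[
  \int_t^{t_i}\tilde k(r,X_r,u_r)\rd r+w_n(t_i,X_{t_i}),\qquad i=0,1,\dots,
\]
is a submartingale, and it is a martingale under \eqref{eq:feedback}. The cost
is therefore at least $w_n(t,x)$, with equality under \eqref{eq:feedback}.
Every control in $\cA^n$ is of this form since $\cF^W$ is right-continuous.
Moreover, we can realize \eqref{eq:feedback} in $\cA^n$ by setting
$u=U^*_n(t,x)$ on $[0,t_1]$ and solving \eqref{eq:state} one interval at a
time. Hence $w_n=\hat V^n$, and \eqref{eq:dpp} follows as well.

\emph{Step 2: Admissibility.} It remains to realize \eqref{eq:feedback} in
$\cA$. Start from the constant control $u^0:=U^*_n(t,x)$. Given
$u^{i-1}\in\cA$, let
\[
  u^i:=u^{i-1}\text{ on }[0,t_i],\qquad
  u^i:=\xi_i:=U^*_n\bigl(t_i,X^{u^{i-1};t,x}_{t_i}\bigr)\text{ on }(t_i,T].
\]
As $\xi_i$ is $\cY^{u^{i-1}}_{t_i}$-measurable, $u^i$ is
$\cF^{\lambda,W}$-progressive. By pathwise uniqueness, $u^i$ and $u^{i-1}$
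produce the same observations on $[0,t_i]$. They therefore have the same
observation filtration, innovations, and extended state up to time $t_i$. Thus
$u^i\in\cA$, and $u^i$ obeys \eqref{eq:feedback} up to time $t_{i+1}$. The last
of these controls is $u^*$, and its cost is $\hat V^n(t,x)$ by Step 1.
\end{proof}

We now let the mesh tend to zero.

\begin{proposition}\label{prop:limit}
The functions $\hat V^n$ decrease locally uniformly to $V^+$. The limit is a
nonnegative viscosity solution of \eqref{eq:HJB} of polynomial growth with
$V^+(T,\argdot)=\tilde g$ and $V\leq V^+$. Moreover, $w=V^+$ satisfies
\begin{equation}\label{eq:sub}
  w(t,\argdot)\leq Q^u_{t,s}w(s,\argdot)\qquad
  \text{for all }u\in\cU\text{ and }0\leq t\leq s\leq T.
\end{equation}
\end{proposition}

\begin{proof}
The nonnegative functions $\hat V^n$ decrease because $\cA^n\subset\cA^{n+1}$.
By Lemma~\ref{lem:sde}, they are locally equicontinuous with a common
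polynomial bound. They thus converge locally uniformly to a continuous
function, which must be $V^+$. Taking a constant control in \eqref{eq:dpp} and
letting $n\to\infty$ gives \eqref{eq:sub} for $s\in\bigcup_n\T^n$, and then for
all $s$ by dominated convergence. Only the viscosity property remains.

Let $V^+-\varphi$ have a local extremum with value zero at $(t,x)$, where
$t<T$. Replacing $\varphi$ by $\chi\varphi\pm(1-\chi)C\psi$ for a smooth cutoff
$\chi$ around $(t,x)$, we may assume that the extremum is global and that
$\varphi\in\Cpol$. By \eqref{eq:modulus} and part 1) of Lemma~\ref{lem:sde},
every continuous $h$ of polynomial growth satisfies
\[
  \E\int_t^sh(r,X_r)\rd r=(s-t)h(t,x)+o(s-t)\qquad\text{as }s\downarrow t,
\]
uniformly over the weak controls at $(t,x)$. If $V^+\leq\varphi$, then
\eqref{eq:sub} and \eqref{eq:dynkin} therefore give $\cH^u\varphi(t,x)\geq0$
for every $u\in\cU$. If $V^+\geq\varphi$, then $\hat V^n\geq\varphi$, and
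\eqref{eq:dpp} and \eqref{eq:dynkin} give, for $t<s\in\T^n$,
\[
  \hat V^n(t,x)-V^+(t,x)\geq(s-t)\cH\varphi(t,x)+o(s-t)
\]
with an error term uniform in $n$. Letting first $n\to\infty$ and then
$s\downarrow t$ along grid points yields $\cH\varphi(t,x)\leq0$.
\end{proof}

\subsection{Smooth subsolutions}\label{subsec:smooth}

In this subsection we use only that $\cU$ is compact, that $(f,\Sigma)$ is as
in Lemma~\ref{lem:data}, and that $\tilde k$ is continuous and of polynomial
growth. In particular, \emph{the sign of $\tilde k$ plays no role}.

If the coefficients were constant, mollification would preserve
\eqref{eq:sub}, up to mollifying the cost. We show that a sup-convolution of
$w$ satisfies such an inequality for \emph{every} choice of constant
coefficients, at an additional cost which vanishes where they match the true
ones. We can then mollify first and choose the coefficients afterwards.

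\begin{lemma}\label{lem:smooth}
Let $w:\S\to\R$ be continuous and satisfy \eqref{eq:sub}, and let $w$ and
$\tilde k$ be $o(\psi)$. For every $\eta>0$ there is $\varphi\in\Cpol$ such
that
\[
  w-5\eta\psi\leq\varphi\leq w-\eta\psi\qquad\text{and}\qquad
  \cH\varphi>0\qquad\text{on }\S.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Sup-convolution.} Choose $N$ such that \eqref{eq:modulus} holds
for $w$ and $\tilde k$, and let
\[
  \Phi(t,x,y):=\eta\psi(t,x)+Ne^{\Lambda(T-t)}|x-y|^2,\qquad
  v(t,y):=\sup_{x\in\R^d}\bigl\{w(t,x)-\Phi(t,x,y)\bigr\}.
\]
The function $v$ is lower semicontinuous, hence Borel. Taking $x=y$ for the
lower bound and using \eqref{eq:modulus} for the upper bound, we obtain
$|v-w|\leq\eta\psi$.

\emph{Step 2: Constant coefficients.} Fix $u\in\cU$ and $\alpha,\beta\in\R^d$,
and define on $\S$
\[
  \Delta:=|f(\argdot,u)-\alpha|^2+|\Sigma(\argdot,u)-\beta|^2,\qquad
  c:=\tilde k(\argdot,u)+\eta\psi+2Ne^{\Lambda T}\Delta.
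\]
Let $X:=\hat X^{u;t,x}$ and $Z_r:=y+\alpha(r-t)+\beta(W_r-W_t)$. By It\^o's
formula, the drift of $|X-Z|^2$ is
\begin{multline*}
  2(X_r-Z_r)^\intercal\bigl(f(r,X_r,u)-\alpha\bigr)+|\Sigma(r,X_r,u)-\beta|^2\\
  \leq|X_r-Z_r|^2+\Delta(r,X_r)
  \leq(1+2L^2)|X_r-Z_r|^2+2\Delta(r,Z_r).
\end{multline*}
By \eqref{eq:psi} and then \eqref{eq:modulus}, the drift of $\Phi(r,X_r,Z_r)$
is thus at most
\[
  -\eta\psi(r,X_r)-N|X_r-Z_r|^2+2Ne^{\Lambda T}\Delta(r,Z_r)
  \leq c(r,Z_r)-\tilde k(r,X_r,u).
\]
The stochastic integral has mean zero since $X$ and $Z$ have moments of all
orders. Combining this with \eqref{eq:sub}, we find
\[
  w(t,x)-\Phi(t,x,y)\leq\E\Bigl[\int_t^sc(r,Z_r)\rd r
    +w(s,X_s)-\Phi(s,X_s,Z_s)\Bigr].
\]
The last two terms together are at most $v(s,Z_s)$, and $Z$ does not depend on
$x$. Hence
\begin{equation}\label{eq:frozen}
  v(t,y)\leq\E\Bigl[\int_t^sc(r,Z_r)\rd r+v(s,Z_s)\Bigr].
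\end{equation}

\emph{Step 3: Mollification.} Let $\kappa$ be a smooth probability density with
compact support in $(0,1)\times\{|z|<1\}$. For $0<\delta\leq T/2$, write
\[
  h_\delta(t,y):=\int h(t+\delta r,y+\delta z)\kappa(r,z)\,\rd r\,\rd z,
  \qquad 0\leq t\leq T-\delta.
\]
Then $v_\delta$ is smooth, and it and its derivatives have polynomial growth.
Shifting the starting point $(t,y)$ only shifts the law of the path $(r,Z_r)$.
By Fubini's theorem, \eqref{eq:frozen} therefore holds with $v_\delta,c_\delta$
in place of $v,c$ for $t\leq s\leq T-\delta$. We apply It\^o's formula, divide
by $s-t$, and let $s\downarrow t$. This gives
\begin{equation}\label{eq:linear}
  \partial_tv_\delta+\alpha^\intercal\rD v_\delta
  +\tfrac12\beta^\intercal\rD^2v_\delta\,\beta+c_\delta\geq0
\end{equation}
for $t<T-\delta$, and for $t=T-\delta$ by continuity. Note that $v_\delta$ does
not depend on $(u,\alpha,\beta)$.

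\emph{Step 4: Choice of the coefficients.} To recover the full time interval,
let $\theta:=1-\delta/T$ and
\[
  \varphi(t,y):=v_\delta(\theta t,y)-3\eta\psi(t,y),\qquad(t,y)\in\S.
\]
Given $(t,y,u)$, use \eqref{eq:linear} at the point $(\theta t,y)$ with
$\alpha:=f(t,y,u)/\theta$ and $\beta:=\Sigma(t,y,u)/\sqrt\theta$. Multiplying
by $\theta$ and using \eqref{eq:psi}, we obtain
\[
  \cH^u\varphi(t,y)\geq\tilde k(t,y,u)+3\eta\psi(t,y)
    -\theta c_\delta(\theta t,y).
\]
An average $h_\delta(\theta t,y)$ involves only points within distance
$2\delta$ of $(t,y)$. Consequently, after division by $\psi(t,y)$, the
quantities
\[
  \Delta_\delta(\theta t,y)\qquad\text{and}\qquad
  h_\delta(\theta t,y)-h(t,y),\quad h\in\{w,\tilde k(\argdot,u),\psi\},
\]
tend to zero uniformly in $(t,y,u)$ as $\delta\downarrow0$. For bounded $y$,
this follows from uniform continuity and the choice of $\alpha,\beta$. For
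large $y$, it holds because $\Delta$ is uniformly bounded, $w$ and $\tilde k$
are $o(\psi)$, and $\log\psi$ is Lipschitz. Recalling that $|v-w|\leq\eta\psi$,
we conclude that for small $\delta$ and all $(t,y,u)$,
\[
  \theta c_\delta(\theta t,y)\leq\tilde k(t,y,u)+2\eta\psi(t,y),\qquad
  |v_\delta(\theta t,y)-w(t,y)|\leq2\eta\psi(t,y).
\]
The first inequality gives $\cH\varphi\geq\eta\psi>0$, and the second gives the
bounds on $\varphi$.
\end{proof}

\begin{corollary}\label{cor:super}
Let $w$ be continuous, of polynomial growth, and satisfy \eqref{eq:sub}. If
$\overline v$ is a viscosity supersolution of \eqref{eq:HJB} of polynomial
growth with $w(T,\argdot)\leq\overline v(T,\argdot)$, then $w\leq\overline v$.
\end{corollary}

\begin{proof}
Choose $\psi$ such that $w$, $\tilde k$, and $\overline v$ are $o(\psi)$, and
take $\varphi$ from Lemma~\ref{lem:smooth}. The lower semicontinuous function
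$\overline v-\varphi\geq\overline v-w+\eta\psi$ tends to infinity with $|x|$,
so it attains its minimum over $\S$. Since $\cH\varphi>0$, this can only happen
at time $T$, where the function is positive. Hence
$w-5\eta\psi\leq\varphi\leq\overline v$, and we let $\eta\downarrow0$.
\end{proof}

\subsection{The main theorem}

We can now prove the theorem of \cite{CKM}. The statement is slightly stronger
than the original, since uniqueness needs no sign condition and $n$ can be
chosen locally uniformly.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:prior}--\ref{as:cost}, we have
$V^-=V^{weak}=V=V^+$. This function is continuous and nonnegative, and it is
the only viscosity solution of \eqref{eq:HJB} of polynomial growth with
terminal value $\tilde g$. For every $\varepsilon>0$ and every compact subset
of $\S$, there is $n\in\N$ such that $\hat V^n\leq V+\varepsilon$ on that set.
For $(t,x)$ in that set, the control $u^*\in\cA$ generated by the optimal
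feedback rule \eqref{eq:feedback} for $\hat V^n(t,x)$ satisfies
$\cJ(u^*;t,x)\leq V(t,x)+\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Step 1: The values agree.} Take $\varphi$ from Lemma~\ref{lem:smooth}
with $w=V^+$. Then $\varphi(T,\argdot)\leq\tilde g$, and $\varphi$ satisfies
\eqref{eq:stochsub} by \eqref{eq:dynkin}. Since $\tilde k,\tilde g\geq0$, the
zero function has the same two properties, and hence so does
$\max\{\varphi,0\}$. The latter is thus a stochastic subsolution, which gives
$V^+-5\eta\psi\leq V^-$. Letting $\eta\downarrow0$ and using \eqref{eq:easy}
and Proposition~\ref{prop:limit}, we obtain
\[
  V^+\leq V^-\leq V^{weak}\leq V\leq V^+.
\]
All assertions except uniqueness now follow from Propositions~\ref{prop:grid}
and~\ref{prop:limit}.

\emph{Step 2: Uniqueness.} Let $v$ be a viscosity solution of polynomial growth
with $v(T,\argdot)=\tilde g$. Corollary~\ref{cor:super} gives $V^+\leq v$. For
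the converse, we show that $v\leq\hat V^n$ by backward induction over $\T^n$.

Suppose that $v(s,\argdot)\leq\hat V^n(s,\argdot)$ at a grid point $s>0$, as is
the case for $s=T$. Fix $u\in\cU$ and consider the problem with horizon $s$,
control set $\{u\}$, and running cost $-\tilde k$. By part 3) of
Lemma~\ref{lem:sde}, the function
\[
  w(t,\argdot):=-Q^u_{t,s}\hat V^n(s,\argdot),\qquad t\in[0,s],
\]
satisfies \eqref{eq:sub} for this problem, with equality. By part 2), it is
continuous and of polynomial growth. Moreover, $-v$ is a viscosity
supersolution for this problem. Indeed, a local minimum of $-v-\varphi$ at a
time $t<s$ is a local maximum of $v-(-\varphi)$, so at that point
\[
  \partial_t\varphi+\cL^u\varphi-\tilde k(\argdot,u)
  =-\cH^u(-\varphi)\leq-\cH(-\varphi)\leq0.
\]
Since $w(s,\argdot)\leq-v(s,\argdot)$, Corollary~\ref{cor:super} applied to
this problem yields $w\leq-v$, that is,
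\[
  v(t,\argdot)\leq Q^u_{t,s}\hat V^n(s,\argdot),\qquad t\in[0,s].
\]
Minimizing over $u$ and using \eqref{eq:recursion}, we get
$v(t,\argdot)\leq\hat V^n(t,\argdot)$ whenever $t^+=s$. This includes the
preceding grid point and completes the induction. Letting $n\to\infty$ gives
$v\leq V^+$.
\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:sde}}\label{app:sde}

Part 1) follows from the Burkholder--Davis--Gundy inequality, since $f$ and
$\Sigma$ are bounded. It implies the growth bounds in part 2).

Let $X,X'$ solve \eqref{eq:state} with the same Brownian motion, controls
$u,u'$, starting times $t,t'$, and square integrable
$\cF_{t\wedge t'}$-measurable initial values $\zeta,\zeta'$. Extend both
processes as constants before their starting times. The inequalities of Doob
and Gronwall give
\begin{multline}\label{eq:stability}
  \E\sup_r|X_r-X'_r|^2\leq C\Bigl(\E|\zeta-\zeta'|^2+|t-t'|\\
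  +\E\int_{t\vee t'}^T\bigl|(f,\Sigma)(r,X_r,u_r)
    -(f,\Sigma)(r,X_r,u'_r)\bigr|^2\rd r\Bigr).
\end{multline}
For $u=u'$ the integral vanishes. Applying \eqref{eq:modulus} to $\tilde k$ and
$\tilde g$, we obtain for $|x|,|x'|\leq R$ that
\[
  |\hat\cJ(u;t,x)-\hat\cJ(u;t',x')|
  \leq C_R\eta+C_R(1+N)\bigl(|x-x'|^2+|t-t'|\bigr),
\]
where $C_R$ depends on neither $u$ nor $\eta$. This proves equicontinuity. For
constant controls $u'\to u$, the integral in \eqref{eq:stability} tends to zero
by bounded convergence. The random variable in the definition of
$Q^u_{t,s}h(x)$ is therefore continuous in probability as a function of
$(t,s,x,u)$. It is uniformly integrable for bounded $x$ by part 1), which
completes part 2).

For part 3), choose finitely valued $\cF_r$-measurable pairs $(\zeta_j,\xi_j)$
converging pointwise to $(X_r,\xi)$ with $|\zeta_j|\leq|X_r|$. Let $X^j$ start
from $\zeta_j$ at time $r$ with control $\xi_j$. On each event
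$\{(\zeta_j,\xi_j)=(y,u)\}$, it agrees with the strong solution for the
deterministic data $(y,u)$. That solution is independent of $\cF_r$ and has the
law of $\hat X^{u;r,y}$, so the claimed identity holds for $X^j$. By
\eqref{eq:stability} on $[r,s]$, the moment bounds, and part 2), both sides
converge in $L^1$ as $j\to\infty$.\qed

\subsection{The Bayes formula of Remark~\ref{rem:bayes}}\label{app:bayes}

This is the usual change of measure argument, as in \cite{CKM}; it is not
needed for Theorem~\ref{th:main}. Let $u\in\cA$. Suppose that $\sigma$ does not
depend on the control, or that $u$ equals a $\cY^u_{s_i}$-measurable random
variable on each interval $(s_i,s_{i+1}]$ of a finite deterministic partition
of $[0,T]$. The controls $u^*$ of Proposition~\ref{prop:grid} are of the second
kind.

Let $\Q$ have the density
$\mathcal E(-\int\lambda^\intercal b_r\sigma_r^{-1}\rd W_r)_T$ with respect to
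$\P$. By Girsanov's theorem, $B:=\int\sigma_r^{-1}\rd Y^u_r$ is an
$\cF^{\lambda,W}$-Brownian motion under $\Q$. It is thus independent of
$\lambda$, whose law is still $\mu$. We have
$\rd Y^u_r=\sigma(r,Y^u_r,u_r)\rd B_r$. Strong existence and pathwise
uniqueness, applied one interval at a time in the second case, show that $Y^u$
is adapted to the completed filtration of $B$. Hence $\cY^u_T$ is independent
of $\lambda$ under $\Q$. The density of $\P$ with respect to $\Q$ on
$\cF^{\lambda,W}_s$ is
$\exp(\lambda^\intercal\Upsilon^u_s-\frac12\lambda^\intercal\Gamma^u_s\lambda)$,
and $(\Upsilon^u_s,\Gamma^u_s)$ is $\cY^u_s$-measurable. Bayes' rule now gives
\eqref{eq:bayes}.\qed

\end{document}
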